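\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Spectral Predictability Bound Under Finite Reversible Markovian Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network that forecasts its quality of service needs to know how long a measurement of its state remains useful.
For performance modulated by a finite, irreducible, aperiodic and reversible Markov chain whose current state is observed, Mostafavi, Egger, D\'an and Gross bounded the total variation distance between the forecast and marginal distributions in terms of the spectrum of the chain.
This paper gives a shorter, self-contained proof of their theorem under the same assumptions.
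We subtract the marginal distribution from each posterior distribution and apply the Cauchy--Schwarz inequality once.
The two resulting sums are the two factors of the bound, one by expanding a square and the other by Parseval's identity.
The proof gives the constant $1/2$ in place of $1/\sqrt2$, and a two-state system shows that no smaller universal constant is possible.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onnected} vehicles and networked controllers can prepare for a drop in quality of service if they are warned early enough.
Such warnings rely on measurements of the network, for example of a queue length or a channel quality indicator (CQI).
A measurement loses its value as the network evolves, and the speed of this loss determines how often the network must be monitored.

Mostafavi, Egger, D\'an and Gross \cite{megd} quantify this value by the \emph{predictability} $D_n(L)$.
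It is the total variation (TV) distance between the distribution of performance $L$ slots after an observation and the long-run distribution of performance.
Their main general result is the Spectral-Based Predictability Bound \cite[Theorem~2]{megd}.
It assumes that the state follows a finite, irreducible, aperiodic and reversible Markov chain and is observed exactly.
It bounds $D_n(L)$ by a product of two factors: one describes the mixing of the chain, and the other describes how strongly performance depends on the state.

In the original proof, this product emerges at the end of an eigenfunction calculation.
We show that the factors can be separated at the start, before any eigenfunction appears.
Under the assumptions above, the contributions are the following:
\begin{itemize}
\item We prove all parts of \cite[Theorem~2]{megd}: the full spectral bound, the spectral gap bound, and the range of the dependence parameter $R$.
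The two bounds follow from one triangle inequality, one Cauchy--Schwarz inequality and Parseval's identity.
\item The proof makes both bounds smaller by a factor of $\sqrt2$, and we show that the resulting constant is optimal.
\item The same steps cover observations that are functions of the state history, including delayed, partial and aggregated ones.
\end{itemize}

Section~\ref{sec:related} compares the proof with earlier arguments, and Section~\ref{sec:model} fixes the model.
Section~\ref{sec:analysis} contains the theorem and its proof.
Section~\ref{sec:numerics} works through an example, and Section~\ref{sec:conclusions} concludes.

\section{Related Works}\label{sec:related}

The relevant literature falls into three groups: work on mixing of Markov chains, work on measures of dependence, and work on predictability itself.

In the first group, spectral bounds on the TV distance of a reversible chain from equilibrium are classical; see Diaconis and Stroock \cite{ds} and Levin and Peres \cite[Ch.~12]{lp}.
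Our Parseval step is the standard computation behind these bounds.
Rabinovich et al.\ \cite{rrjw} obtain refinements for the expectation of a fixed function of the state.

In the second group, the quantity $R-1$ is known as the mean square contingency, or $\chi^2$-information, of state and performance.
It is at least the square of their maximal correlation $\varrho$; see R\'enyi \cite{renyi} and Calmon et al.\ \cite{calmon}.
Peyre \cite[Proposition~1.1.16]{peyre} proves this by subtracting the product distribution from the joint distribution and applying Cauchy--Schwarz.
That is the closest argument to ours, and we claim no novelty for the device.
Jiao, Han and Weissman \cite{jhw} center a likelihood ratio in the same way to bound selection bias, and their Lemma~1 includes the bound $R\le K$ for $K$ states.

In the third group, the comparison of forecast and marginal distributions comes from atmospheric science \cite{delsole} and was brought to networks in \cite{megd}.
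The only earlier proof of the spectral predictability bound that we know is \cite[Appendix~A]{megd}.
It invokes Pinsker's inequality to pass to the $\chi^2$-divergence between forecast and marginal.
It then expands the transition probabilities inside that divergence and applies Cauchy--Schwarz over the eigenfunctions.
This leaves a sum over a performance value, an eigenfunction and two states, which is reduced using the completeness relation of the eigenbasis.
Our proof needs no comparison between divergences, and the fourfold sum never arises.
The better constant alone does not require a new proof: one can use the standard inequality $4\,\mathrm{TV}^2\le\chi^2$ in the first step of the original.

Other proofs can be assembled from the first two groups.
One combines $4\,\mathrm{TV}^2\le\chi^2$, the fact that the $\chi^2$ contraction coefficient equals $\varrho^2$ \cite[Theorem~3.2]{raginsky}, the bound $\varrho^2\le R-1$, and Parseval's identity.
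A more direct one selects an event attaining the TV distance, writes the distance as a covariance, and bounds the variance of the event's indicator before applying Peyre's proposition and Parseval's identity.
Both pass through a sharper estimate in terms of $\varrho$, which the theorem does not need.
After centering, the absolute values can simply be moved inside the sum defining the TV distance.
This removes the contraction theorem from the first route and the event, covariance and variance steps from the second.

\section{System Model and Problem Formulation}\label{sec:model}

We use the model of \cite{megd}.

\subsection{Notations}

Table~\ref{tab:notation} lists the symbols.
Sums over $y$ run over $\mathcal X$, and sums over $z$ run over $\mathcal Z$.
We write $\langle f,g\rangle_\pi=\sum_y\pi(y)f(y)g(y)$ and take $0^0=1$.

\begin{table}[!ht]
\centering
\caption{Symbols Used in the Analysis}\label{tab:notation}
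\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$X_n\in\mathcal X$ & State in slot $n$, with $|\mathcal X|=K$\\
$Z_n\in\mathcal Z$ & Performance in slot $n$\\
$x$, $L$ & Observed state and integer lead time\\
$P$, $\pi$ & Transition matrix and stationary distribution\\
$\lambda_j$, $f_j$ & Eigenvalues and eigenfunctions of $P$\\
$r_y$ & Posterior distribution of performance in state $y$\\
$q$ & Marginal distribution of performance\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Markovian Model of State and Performance}

The state $(X_n)$ is a time-homogeneous, irreducible and aperiodic Markov chain on $K$ states, where $2\le K<\infty$.
(With one state, the forecast always equals the marginal.)
Its stationary distribution $\pi$ is positive, and the chain is reversible:
$\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x,y$.
Thus $P$ is self-adjoint for $\langle\cdot,\cdot\rangle_\pi$.
We fix a real orthonormal eigenbasis $f_1,\dots,f_K$ with
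\[
Pf_j=\lambda_jf_j,\qquad f_1\equiv1,\qquad\lambda_1=1,
\]
and put $\lambda_*=\max_{j\ge2}|\lambda_j|$.

The performance space $\mathcal Z$ is finite or countably infinite.
Given $X_0,\dots,X_n$, the performance $Z_n$ has the distribution $r_{X_n}$, where the probability mass functions $r_y$ do not depend on time.
The marginal distribution is
\begin{equation}\label{eq:marginal}
q(z)=\sum_y\pi(y)r_y(z).
\end{equation}
If $q(z)=0$, then $r_y(z)=0$ for every $y$, so we delete such values from $\mathcal Z$.

\subsection{Predictability and the Bound to Be Proved}

Conditioning on $X_{n+L}$ gives the forecast distribution
\begin{equation}\label{eq:forecast}
\Pr(Z_{n+L}=z\mid X_n=x)=\sum_yP^L(x,y)r_y(z).
\end{equation}

\begin{definition}[\cite{megd}]\label{def:pred}
The predictability at lead time $L$, given the observation $X_n=x$, is
\[
D_n(L)=\frac12\sum_z\bigl|\Pr(Z_{n+L}=z\mid X_n=x)-q(z)\bigr|.
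\]
\end{definition}

The problem is to bound $D_n(L)$ in terms of
\begin{align}
S_L(x)&=\Bigl(\sum_{j=2}^K\lambda_j^{2L}f_j(x)^2\Bigr)^{1/2},\label{eq:S}\\
R&=\sum_{y,z}\frac{\pi(y)r_y(z)^2}{q(z)}.\label{eq:R}
\end{align}
Theorem~2 of \cite{megd} is Theorem~\ref{thm:main} below with the larger constant $\sqrt2/2$ in place of $1/2$ in both bounds.

\section{Predictability Analysis}\label{sec:analysis}

\subsection{Spectral Bound}

\begin{theorem}[Spectral-Based Predictability Bound]\label{thm:main}
For the finite reversible model of Section~\ref{sec:model}, we have $1\le R\le K$.
Moreover, for every observed state $x$ and every $L\ge0$,
\begin{align}
D_n(L)&\le\frac12\,S_L(x)\sqrt{R-1}\label{eq:full}\\
&\le\frac12\,\lambda_*^L\Bigl(\frac1{\pi(x)}-1\Bigr)^{1/2}\sqrt{R-1}.\label{eq:gap}
\end{align}
\end{theorem}

\begin{IEEEproof}
Put $\delta(y)=P^L(x,y)-\pi(y)$.
By \eqref{eq:marginal} and \eqref{eq:forecast}, the forecast minus the marginal is $\sum_y\delta(y)r_y$.
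Since $\sum_y\delta(y)=0$, we may replace each $r_y$ by $r_y-q$.
The triangle inequality and Cauchy--Schwarz over the pairs $(y,z)$ then give
\begin{align}
2D_n(L)&\le\sum_{y,z}|\delta(y)|\,|r_y(z)-q(z)|\notag\\
&\le\Bigl(\sum_{y,z}\frac{q(z)}{\pi(y)}\,\delta(y)^2\Bigr)^{1/2}\notag\\
&\qquad\times\Bigl(\sum_{y,z}\frac{\pi(y)}{q(z)}\bigl(r_y(z)-q(z)\bigr)^2\Bigr)^{1/2}.\label{eq:cs}
\end{align}
It remains to evaluate these two sums.

Using $\pi(y)r_y(z)\le q(z)$ in \eqref{eq:R} gives $R\le\sum_{y,z}r_y(z)=K$.
Expanding the square shows that the second sum is $R-2+1=R-1$.
In particular, $R\ge1$.

The first sum is $\sum_y\delta(y)^2/\pi(y)=\langle\delta/\pi,\delta/\pi\rangle_\pi$.
The coordinates of $\delta/\pi$ in the eigenbasis are
\[
\langle\delta/\pi,f_j\rangle_\pi=\sum_y\delta(y)f_j(y)=\lambda_j^Lf_j(x)-\langle f_1,f_j\rangle_\pi,
\]
which is $0$ for $j=1$ and $\lambda_j^Lf_j(x)$ for $j\ge2$.
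By Parseval's identity,
\begin{equation}\label{eq:parseval}
\sum_y\frac{\delta(y)^2}{\pi(y)}=S_L(x)^2,
\end{equation}
and \eqref{eq:full} follows.
At $L=0$, identity \eqref{eq:parseval} reads $1/\pi(x)-1=S_0(x)^2$.
Since $S_L(x)\le\lambda_*^LS_0(x)$ by \eqref{eq:S}, we obtain \eqref{eq:gap}.
\end{IEEEproof}

The product form of the bound is already present in \eqref{eq:cs}, which holds for nonreversible chains too.
Reversibility serves only to express its first factor through eigenvalues.
The rest of this section records consequences and examples that the proof does not rely on.

\subsection{Tightness of the Bound}

\begin{remark}\label{rem:cap}
For $R>2$ it is better not to subtract $q$.
As in \cite[Remark~1]{megd}, the triangle inequality then gives $2D_n(L)\le\sum_y|\delta(y)|$.
This sum is at most $S_L(x)$, by Cauchy--Schwarz and \eqref{eq:parseval}.
Together with \eqref{eq:full}, this yields
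\begin{equation}\label{eq:cap}
D_n(L)\le\frac12\,S_L(x)\min\bigl\{1,\sqrt{R-1}\bigr\}.
\end{equation}
\end{remark}

\begin{proposition}\label{prop:sharp}
For every $R_0\ge1$ and $0<\lambda<1$, there is a system as in Section~\ref{sec:model} with $R=R_0$ such that, for all $x$ and all $L\ge1$, we have $S_L(x)=\lambda^L$ and equality in \eqref{eq:cap}.
If $R_0\le2$, the system can be chosen to have two states and to attain equality in both \eqref{eq:full} and \eqref{eq:gap}.

Proof: \emph{see the Appendix}.
\end{proposition}

Hence the constant $1/2$ in Theorem~\ref{thm:main} cannot be lowered.
Over all systems in the model, the multiplier of $S_L(x)$ in \eqref{eq:cap} is the smallest valid one that depends on $R$ alone.

\subsection{Imperfect Observations}

\begin{remark}\label{rem:imperfect}
Suppose that we observe only a function of $X_0,\dots,X_n$, such as a delayed state, an aggregated state, or the states of some of the hops.
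Let $\nu$ be the conditional distribution of $X_n$ given an observed value of positive probability, and condition on this value in Definition~\ref{def:pred}.
Then
\begin{align*}
D_n(L)&\le\frac12\Bigl(\sum_{j=2}^K\lambda_j^{2L}\nu(f_j)^2\Bigr)^{1/2}\sqrt{R-1}\\
&\le\frac12\,\lambda_*^L\Bigl(\sum_y\frac{\nu(y)^2}{\pi(y)}-1\Bigr)^{1/2}\sqrt{R-1},
\end{align*}
where $\nu(f_j)=\sum_y\nu(y)f_j(y)$.

Proof: By the Markov property, the forecast is $\sum_y(\nu P^L)(y)r_y$.
Take $\delta=\nu P^L-\pi$ in the proof of Theorem~\ref{thm:main}.
Inequality \eqref{eq:cs} is unchanged.
The coordinates of $\delta/\pi$ are now $0$ for $j=1$ and $\lambda_j^L\nu(f_j)$ for $j\ge2$, and its squared norm at $L=0$ is $\sum_y\nu(y)^2/\pi(y)-1$.
\end{remark}

\section{Numerical Results}\label{sec:numerics}

We illustrate the bound on a three-level version of the lazy random walk used for CQI in \cite{megd}, where all quantities have closed forms.
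Let
\[
P=\begin{pmatrix}0.8&0.2&0\\0.2&0.6&0.2\\0&0.2&0.8\end{pmatrix}.
\]
Then $\pi$ is uniform, $\lambda_2=0.8$ and $\lambda_3=0.4$, with
\[
f_2=\sqrt{3/2}\,(1,0,-1),\qquad f_3=\sqrt{1/2}\,(1,-2,1).
\]
Let $Z_n$ indicate an outage, with illustrative probabilities $0.8$, $0.5$ and $0.2$ in states $1$, $2$ and $3$.
This gives $q(1)=1/2$ and $R=1.24$.
For the observed state $x=1$, the exact predictability is $D_n(L)=0.3\cdot0.8^L$, and the right-hand side of \eqref{eq:full} is
\[
0.3\cdot0.8^L\sqrt{1+4^{-L}/3}.
\]

\begin{table}[!ht]
\centering
\caption{Predictability of Outage From State $x=1$}\label{tab:example}
\begin{tabular}{rccc}
\toprule
$L$ & Exact & Bound \eqref{eq:full} & Full spectral bound of \cite{megd}\\
\midrule
0 & 0.3000 & 0.3464 & 0.4899\\
1 & 0.2400 & 0.2498 & 0.3533\\
2 & 0.1920 & 0.1940 & 0.2743\\
5 & 0.0983 & 0.0983 & 0.1390\\
10 & 0.0322 & 0.0322 & 0.0456\\
\bottomrule
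\end{tabular}
\end{table}

Table~\ref{tab:example} lists rounded values.
In this example the ratio of \eqref{eq:full} to the exact value tends to $1$ as $L$ grows, while the ratio for the original bound tends to $\sqrt2$.
Such agreement need not hold for other systems or observed states.

\section{Conclusions}\label{sec:conclusions}

For finite reversible Markovian dynamics, the spectral predictability bound follows from centering the posterior distributions and applying Cauchy--Schwarz once.
The spectrum enters only when a norm is written in an orthonormal basis.
This proves the full theorem of \cite{megd} with the optimal universal constant, and the same steps apply when only a function of the state history is observed.

\appendix[Proof of Proposition~\ref{prop:sharp}]

Both transition matrices below are symmetric with positive entries.
The chains are therefore irreducible, aperiodic and reversible, with uniform $\pi$.

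Suppose first that $1\le R_0\le2$, and put $\theta=\sqrt{R_0-1}$.
Take $\mathcal X=\mathcal Z=\{-1,1\}$ and
\[
P(x,y)=\frac{1+\lambda xy}{2},\qquad r_y(z)=\frac{1+\theta yz}{2}.
\]
Then $q$ is uniform and $R=1+\theta^2=R_0$.
We may take $f_2(y)=y$, with $\lambda_2=\lambda_*=\lambda$, so $S_L(x)=\lambda^L$.
Since $P^L(x,y)=(1+\lambda^Lxy)/2$, the forecast is $(1+\theta\lambda^Lxz)/2$.
Thus $D_n(L)=\theta\lambda^L/2$.
As $1/\pi(x)-1=1$, equality holds in \eqref{eq:full}, \eqref{eq:gap} and \eqref{eq:cap}.

Now suppose that $R_0>2$.
Choose an integer $m>R_0/2$ and put $t=(R_0-2)/(2m-2)\in(0,1)$.
On $\mathcal X=\{-1,1\}\times\{1,\dots,m\}$, let
\[
P\bigl((s,u),(s',u')\bigr)=\frac{1+\lambda ss'}{2m}.
\]
For $L\ge1$, the matrix $P^L$ has the same form with $\lambda^L$ in place of $\lambda$.
Hence $S_L(x)=\lambda^L$ by \eqref{eq:parseval}.

In state $(s,u)$, let the performance be $(s,u)$ with probability $t$ and $(s,0)$ otherwise.
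Then $q(s,u)=t/(2m)$ for $u\ge1$ and $q(s,0)=(1-t)/2$, so
\[
R=2mt+2(1-t)=R_0.
\]
From the observed state $(s,u)$, the forecast probability of $(s',v)$ is $(1+\lambda^Lss')\,q(s',v)$ for each $v\in\{0,\dots,m\}$.
Therefore $D_n(L)=\lambda^L/2$, which is equality in \eqref{eq:cap}.
\hfill$\blacksquare$

\begin{thebibliography}{10}

\bibitem{megd}
S.~Mostafavi, S.~Egger, G.~D\'an, and J.~Gross, ``Predictability of performance in communication networks under Markovian dynamics,'' arXiv:2408.13196, 2024.

\bibitem{ds}
P.~Diaconis and D.~Stroock, ``Geometric bounds for eigenvalues of Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~1, no.~1, pp.~36--61, 1991.

\bibitem{lp}
D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd~ed. American Mathematical Society, 2017.

\bibitem{rrjw}
M.~Rabinovich, A.~Ramdas, M.~I. Jordan, and M.~J. Wainwright, ``Function-specific mixing times and concentration away from equilibrium,'' arXiv:1605.02077, 2016.

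\bibitem{renyi}
A.~R\'enyi, ``On measures of dependence,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~10, pp.~441--451, 1959.

\bibitem{calmon}
F.~P. Calmon, A.~Makhdoumi, M.~M\'edard, M.~Varia, M.~Christiansen, and K.~R. Duffy, ``Principal inertia components and applications,'' arXiv:1704.00820, 2017.

\bibitem{peyre}
R.~Peyre, ``Tensorizing maximal correlations,'' arXiv:1004.1602, 2010.

\bibitem{jhw}
J.~Jiao, Y.~Han, and T.~Weissman, ``Dependence measures bounding the exploration bias for general measurements,'' arXiv:1612.05845, 2016.

\bibitem{delsole}
T.~DelSole, ``Predictability and information theory. Part~I: Measures of predictability,'' \emph{J. Atmos. Sci.}, vol.~61, no.~20, pp.~2425--2440, 2004.

\bibitem{raginsky}
M.~Raginsky, ``Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels,'' arXiv:1411.3575, 2014.

\end{thebibliography}

\end{document}
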